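# A Short Proof of the Adversarial Robustness of Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

Moradi, Akbarinodehi and Maddah-Ali bounded the $L_2$ and $L_\infty$ risks of the cubic smoothing spline when an adversary replaces $q$ of $n$ responses by bounded values. Their proof rests on the convergence theory of splines for clean data and on the asymptotics of equivalent kernels. We prove their theorem in about a page, from the mean value theorem and the Cauchy–Schwarz inequality. The proof treats both risks at once, needs no limiting design density, and improves the corruption term in the $L_2$ bound.

We also give a short proof of their minimax lower bound in a stronger form. The two results show that the spline attains the minimax squared $L_2$ rate, $n^{-4/5}+(q/n)^{8/5}$. As in the original proof, the corrupted values may depend on the noise but their positions may not. A counterexample shows that the original upper bounds need this restriction.

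## 1 Introduction

A regression method that is trained on untrusted data should tolerate some false responses. This is a particular concern in nonparametric regression, where the estimate at a point depends mainly on nearby samples and an attacker can spend the whole budget in one neighborhood.

Moradi, Akbarinodehi and Maddah-Ali [1] studied this question for a regression function in the second-order Sobolev space, with $q$ of the $n$ responses corrupted. Their main theorem bounds the squared $L_2$ risk $R_2$ and the squared $L_\infty$ risk $R_\infty$ of the cubic smoothing spline. With suitable tuning, both vanish whenever $q=o(n)$. A companion lower bound shows that no estimator tolerates $q=\Theta(n)$.

Their proof, the only one we know of, compares the spline with a second spline fitted to clean data. It then uses four outside results:

- Utreras's error bounds for the clean spline and its derivative [3];
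- a Sobolev interpolation inequality;
- the equivalent-kernel approximation of Abramovich and Grinshtein [4];
- a convergence rate for the empirical distribution of the design.

This paper makes two contributions.

- **An Elementary Upper Bound (Theorem 1).** We prove the main theorem of [1] without any of these four results. We measure the error in the norm defined by the spline's own objective, adapting an argument that Eggermont and LaRiccia [5] used for clean data. One calculus inequality for this norm controls the noise, the corruption and both risks. The only fact about splines that we take as given is that the minimizer defining them exists.

- **A Matching Lower Bound (Theorem 2).** We recover the lower bound of [1] with larger corruption terms, over a fixed Sobolev ball. This part is independent of the first, and it shows that the short proof gives the best possible rate for $R_2$.

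The resulting rates are as follows.

| | $R_2$ | $R_\infty$ |
|---|---|---|
| Upper bound in [1] | $n^{-4/5}+(q/n)^{4/3}$ | $n^{-3/5}+(q/n)^{6/5}$ |
| Upper bound here | $n^{-4/5}+(q/n)^{8/5}$ | $n^{-3/5}+(q/n)^{6/5}$ |
| Lower bound here | $n^{-4/5}+(q/n)^{8/5}$ | $(\log n/n)^{3/4}+(q/n)^{6/5}$ |
| Lower bound in [1] | $n^{-4/5}+(q/n)^{3}$ | $(\log n/n)^{3/4}+(q/n)^{2}$ |

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses earlier work. Appendix A contains the whole proof of the main theorem. Appendices B and C prove the complementary results.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\Omega=[0,1]$. The norm of $L_p(\Omega)$ is $\|\cdot\|_p$. The space $\mathcal W^2(\Omega)$ consists of the $C^1$ functions $g$ with $g'$ absolutely continuous and $g''\in L_2(\Omega)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, $q$ or $\lambda$.

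## 2 Problem Formulation

Fix distinct design points $x_1,\dots,x_n\in\Omega$ with $n\ge2$, and let $f\in\mathcal W^2(\Omega)$ satisfy $\|f\|_\infty\le M$. The adversary picks a set $\mathcal A\subseteq[n]$ with $|\mathcal A|\le q\le n$. We observe

$$
\widetilde y_i=\begin{cases}f(x_i)+\varepsilon_i,& i\notin\mathcal A,\\ z_i,& i\in\mathcal A.\end{cases}
$$

The $\varepsilon_i$ are i.i.d. with mean zero and variance at most $\sigma^2$. The adversary chooses the values $z_i\in[-M,M]$ knowing $f$, the noise and the estimator. The risks of an estimator $\hat f$ are

$$
R_p(f,\hat f)=\max_{|\mathcal A|\le q}\ \mathbb E\Big[\sup_{z}\|f-\hat f\|_p^2\Big],\qquad p\in\{2,\infty\}. \tag{1}
$$

This also covers random sets $\mathcal A$ that are independent of the noise.

**Remark (order of choices).** In [1] the risk is written with a single supremum over strategies inside the expectation. Definition (1) is the meaning that the model and proof there require. The model takes the noise outside $\mathcal A$ to be i.i.d. and centered, and the proof bounds $\mathbb E\sum_{i\in\mathcal A}\varepsilon_i^2$ by $q\sigma^2$. Both steps presuppose that $\mathcal A$ is not selected by looking at the noise.

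We also treat the other reading,

$$
R_p^*(f,\hat f)=\mathbb E\Big[\max_{|\mathcal A|\le q}\sup_z\|f-\hat f\|_p^2\Big].
$$

Proposition 1 shows that the upper bounds of [1] are false for $R_p^*$, and that our proof gives a corrected version.

## 3 Main Results

For $\lambda>0$, the cubic smoothing spline [2] is

$$
\hat f_{\rm SS}=\operatorname*{arg\,min}_{g\in\mathcal W^2(\Omega)}\Big\{\frac1n\sum_{i=1}^n\big(g(x_i)-\widetilde y_i\big)^2+\lambda\|g''\|_2^2\Big\}. \tag{2}
$$

Of the design assumptions in [1], we keep only quasi-uniformity. For some constant $k\ge1$,

$$
\Delta_{\max}\le k\,\Delta_{\min},\qquad\text{where}\quad \Delta_{\max}=\sup_{x\in\Omega}\min_i|x-x_i|,\quad \Delta_{\min}=\min_{i\ne j}|x_i-x_j|. \tag{3}
$$

**Theorem 1 (Upper Bound).** *Assume (3), and let $(30k/n)^4\le\lambda\le1$. Then, with a constant depending only on $k$,*

$$
R_2(f,\hat f_{\rm SS})+\lambda^{1/4}R_\infty(f,\hat f_{\rm SS})\ \lesssim\ \lambda\|f''\|_2^2+\frac{\sigma^2}{n\lambda^{1/4}}+\frac{q^2M^2}{n^2\lambda^{1/4}}. \tag{4}
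$$

For comparison, Theorem 1 of [1] assumes (3), a smooth positive limiting design density, $\lambda\to0$ and $\lambda>n^{-2}$. It asserts that for large $n$,

$$
\begin{aligned}
R_2(f,\hat f_{\rm SS})&\lesssim \lambda\|f''\|_2^2+\frac{\sigma^2}{n\lambda^{1/4}}+\frac{q^2(M^2+\sigma^2)}{n^2\lambda^{1/2}},\\
R_\infty(f,\hat f_{\rm SS})&\lesssim \lambda^{3/4}\|f''\|_2^2+\frac{\sigma^2}{n\lambda^{1/2}}+\frac{q^2(M^2+\sigma^2)}{n^2\lambda^{1/2}}.
\end{aligned} \tag{5}
$$

Since $n^{-2}\ge(30k/n)^4$ once $n\ge(30k)^2$, both inequalities follow from (4). For $R_2$, the corruption term in (4) gains a factor $\lambda^{1/4}$.

The proof is in Appendix A, and its plan is as follows. Let $\|g\|_\lambda^2$ be the quadratic part of the objective in (2). Calculus on intervals of length about $\lambda^{1/4}$ gives

$$
\|g\|_2^2+\lambda^{1/4}\|g\|_\infty^2\lesssim\|g\|_\lambda^2 .
$$

It follows that a unit change in one response moves the spline by $O(n^{-1}\lambda^{-1/8})$ in this norm. The $n$ noise contributions are uncorrelated, so their squared norms add in expectation. The $q$ corrupted contributions are summed by the triangle inequality.

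To state rates, fix $M,L,\sigma>0$ and let

$$
\mathcal F=\{f\in\mathcal W^2(\Omega):\ \|f\|_\infty\le M,\ \|f''\|_2\le L\}.
$$

In the next three statements, constants may depend on $k,M,L,\sigma$. Substituting in (4) gives the first of them.

**Corollary 1 (Convergence Rates).** *Assume (3), and take $\lambda=\max\{n^{-4/5},(q/n)^{8/5}\}$. For large $n$ and all $f\in\mathcal F$,*

$$
R_2(f,\hat f_{\rm SS})\lesssim n^{-4/5}+(q/n)^{8/5},\qquad R_\infty(f,\hat f_{\rm SS})\lesssim n^{-3/5}+(q/n)^{6/5}.
$$

**Theorem 2 (Lower Bound).** *Assume (3), and let $P_\varepsilon$ range over centered noise densities with variance at most $\sigma^2$. For large $n$ and all $0\le q\le n$,*

$$
\begin{aligned}
\inf_{\hat f}\sup_{f\in\mathcal F,\,P_\varepsilon}R_2(f,\hat f)&\gtrsim (q/n)^{8/5}+n^{-4/5},\\
\inf_{\hat f}\sup_{f\in\mathcal F,\,P_\varepsilon}R_\infty(f,\hat f)&\gtrsim (q/n)^{6/5}+(\log n/n)^{3/4}.
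\end{aligned}
$$

*The same holds if the variance must equal $\sigma^2$.*

This implies Theorem 2 of [1], whose corruption terms are $(q/n)^3$ and $(q/n)^2$. It does so under either reading of the risk, because $R_p^*\ge R_p$.

The proof is in Appendix B. With uniform noise, the adversary can hide a shift of size $\delta$ in one response by corrupting it with probability $O(\delta)$. It can therefore hide a bump whose integral is a small multiple of $q/n$. The class $\mathcal F$ contains such a bump with width $(q/n)^{2/5}$ and height of order $(q/n)^{3/5}$.

**Corollary 2 (Optimality of the Spline).** *Over $\mathcal F$, the spline of Corollary 1 attains the minimax rate for $R_2$ for every $q$, and for $R_\infty$ when $q\ge\sqrt n$. Both of its risks vanish if $q=o(n)$. If $q=\Theta(n)$, no estimator has vanishing worst-case risk.*

Finally, suppose that the adversary chooses the positions after seeing the noise.

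**Proposition 1 (Noise-Dependent Positions).** *Let $q\ge1$ and*

$$
\tau_q^2=\mathbb E\max_{|\mathcal A|\le q}\Big(\frac1q\sum_{i\in\mathcal A}|\varepsilon_i|\Big)^2 .
$$

1. *Theorem 1 holds for $R_2^*$ and $R_\infty^*$ with $M^2+\tau_q^2$ in place of $M^2$.*
2. *Both inequalities in (5) can fail for $R_2^*$ and $R_\infty^*$, even with an equispaced design and a fixed noise law.*

If $|\varepsilon_i|\le B$, then $\tau_q\le B$ and the rates are unchanged. In general, Cauchy–Schwarz gives $\tau_q^2\le n\sigma^2/q$. Hence the spline with $\lambda=q/n$ tolerates $q=o(n)$ corruptions under this reading too.

## 4 Related Work

The closest argument to ours is that of Eggermont and LaRiccia for clean data [5, Lemma 1 and (5.4)–(5.6)]; see also their book [6]. The quadratic identity for the error, and the use of a reproducing kernel to bound its noise term, are taken from there. In [5] the inner product is defined by the design density, and a separate theorem compares it with the empirical one. We stay in the empirical inner product, where the reproducing kernel is the spline weight function itself. The variational description of that weight function is classical; see Silverman [7].

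Lemma 1 below is a one-dimensional sampling inequality. Inequalities of this kind are well known and have been applied to smoothing by Utreras [3], Wendland and Rieger [8], and Arcangéli, López de Silanes and Torrens [9]. Tuo and Zou [10] use related norm inequalities for kernel ridge regression. We claim no novelty for these tools. Our contribution is to show that an elementary case of them, proved here in full, gives the whole robustness theorem and its sharp $L_2$ rate.

Zhao and Wan [11] study corrupted responses for Lipschitz functions. Their Huber-type kernel estimator has an $L_2$ corruption term with the same dependence on the bandwidth as (4). Our lower bound follows the two-point strategy of [11] and [1]. That strategy matches two contaminated distributions, as in the theory of Huber's model developed by Chen, Gao and Ren [12].

Li and Neykov [13] consider random designs and an adversary who inspects the whole sample. With finite-variance noise, they find a squared-error cost of order $q/n$. The same heavy-tail effect underlies Proposition 1. The authors of [1] also apply smoothing splines to adversarial coded computing [14].

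## 5 Conclusion

The robustness of the smoothing spline to bounded corruption follows from its first-order optimality condition and one calculus inequality. This argument recovers the theorem of [1] under fewer assumptions and gives the minimax rate for $R_2$. For $R_\infty$, our upper and lower bounds match when $q\gtrsim\sqrt n$, and a gap remains for smaller $q$.

## References

[1] P. Moradi, H. Akbarinodehi and M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. *NeurIPS*, 2025. arXiv:2505.17356.

[2] G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.

[3] F. I. Utreras. Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* 52, 1988.

[4] F. Abramovich and V. Grinshtein. Derivation of equivalent kernel for general spline smoothing: a systematic approach. *Bernoulli* 5, 1999.

[5] P. P. B. Eggermont and V. N. LaRiccia. Uniform error bounds for smoothing splines. *IMS Lecture Notes–Monograph Series* 51, 2006. arXiv:math/0612776.

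[6] P. P. B. Eggermont and V. N. LaRiccia. *Maximum Penalized Likelihood Estimation, Volume II: Regression*. Springer, 2009.

[7] B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 1984.

[8] H. Wendland and C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.* 101, 2005.

[9] R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 2007.

[10] R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

[11] P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. *AAAI*, 2024. arXiv:2305.16771.

[12] M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.* 10, 2016. arXiv:1511.04144.

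[13] Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

[14] P. Moradi, H. Akbarinodehi and M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: the adversarial setting. arXiv:2610.27440, 2026.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

## Appendix A. Proof of Theorem 1

On $\mathcal W^2(\Omega)$, define

$$
\langle u,v\rangle_\lambda=\frac1n\sum_{i=1}^n u(x_i)v(x_i)+\lambda\int_\Omega u''v'',\qquad \|u\|_\lambda^2=\langle u,u\rangle_\lambda .
$$

Put $K=780k$ and $h=1/\lceil\lambda^{-1/4}\rceil$. Then $15k/n\le\lambda^{1/4}/2\le h\le\lambda^{1/4}$.

**Lemma 1.** *Every $g\in\mathcal W^2(\Omega)$ satisfies $\max\{\|g\|_2^2,\ h\|g\|_\infty^2\}\le K\|g\|_\lambda^2$.*

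*Proof.* By (3), $\Delta_{\max}\le k/(n-1)\le2k/n$. So every open subinterval of $\Omega$ of length $5k/n$ contains a design point. Hence every open subinterval of length $h/3$ contains at least $\lfloor nh/(15k)\rfloor\ge nh/(30k)$ of them.

Cut $\Omega$ into $1/h$ open cells of length $h$, and fix a cell $I$. Let $s$ minimize $|g|$ among the design points in the first third of $I$, and let $t$ do so in the last third. A minimum is at most an average, so

$$
h\big(g(s)^2+g(t)^2\big)\le\frac{30k}{n}\sum_{x_i\in I}g(x_i)^2 .
$$

Since $t-s\ge h/3$, the mean value theorem gives a point of $I$ where $|g'|\le3(|g(s)|+|g(t)|)/h$. On $I$, the function $g'$ varies by at most $\int_I|g''|$. Therefore

$$
\sup_I|g|\le|g(s)|+h\sup_I|g'|\le4|g(s)|+3|g(t)|+h\int_I|g''| .
$$

Applying Cauchy–Schwarz to the sum and to the integral gives

$$
h\sup_I g^2\le26\Big(h\,g(s)^2+h\,g(t)^2+h^4\int_I(g'')^2\Big)\le K\Big(\frac1n\sum_{x_i\in I}g(x_i)^2+\lambda\int_I(g'')^2\Big).
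$$

Sum over the cells. The right sides total at most $K\|g\|_\lambda^2$. The total of the left sides is at least $\|g\|_2^2$ and at least $h\|g\|_\infty^2$. ∎

*Proof of Theorem 1.* At its minimizer, the objective in (2) has zero derivative in every direction $g$. That is,

$$
\langle\hat f_{\rm SS},g\rangle_\lambda=\frac1n\sum_{i=1}^n\widetilde y_i\,g(x_i)\qquad\text{for all }g\in\mathcal W^2(\Omega). \tag{6}
$$

Let $W_i$ be the spline fitted to the response $n$ at $x_i$ and $0$ at the other design points. For these data, (6) reads $\langle W_i,g\rangle_\lambda=g(x_i)$. Taking $g=W_i$ and using Lemma 1 gives $\|W_i\|_\lambda^2=W_i(x_i)\le\sqrt{K/h}\,\|W_i\|_\lambda$. Thus

$$
\|W_i\|_\lambda\le\sqrt{K/h}. \tag{7}
$$

Now let $e=\hat f_{\rm SS}-f$. Take $g=e$ in (6), subtract $\langle f,e\rangle_\lambda$, and write $e(x_i)=\langle W_i,e\rangle_\lambda$. This gives

$$
\|e\|_\lambda^2=\Big\langle\frac1n\sum_{i=1}^n\big(\widetilde y_i-f(x_i)\big)W_i,\ e\Big\rangle_\lambda-\lambda\int_\Omega f''e''.
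$$

The coefficient $\widetilde y_i-f(x_i)$ equals $\varepsilon_i$ for $i\notin\mathcal A$ and has absolute value at most $2M$ for $i\in\mathcal A$. Also $\sqrt\lambda\,\|e''\|_2\le\|e\|_\lambda$. So Cauchy–Schwarz and (7) yield

$$
\|e\|_\lambda\le\sqrt\lambda\,\|f''\|_2+\|Z\|_\lambda+\frac{2Mq}{n}\sqrt{\frac Kh},\qquad\text{where}\quad Z=\frac1n\sum_{i\notin\mathcal A}\varepsilon_iW_i. \tag{8}
$$

The right side does not depend on the corrupted values $z$. The $W_i$ are deterministic and $\mathbb E\,\varepsilon_i\varepsilon_j=0$ for $i\ne j$, so

$$
\mathbb E\|Z\|_\lambda^2=\frac1{n^2}\sum_{i\notin\mathcal A}\mathbb E[\varepsilon_i^2]\,\|W_i\|_\lambda^2\le\frac{K\sigma^2}{nh}. \tag{9}
$$

Square (8), apply Lemma 1 to $e$, and take expectations. The resulting bound is the same for every $\mathcal A$:

$$
\max\big\{R_2(f,\hat f_{\rm SS}),\ hR_\infty(f,\hat f_{\rm SS})\big\}\le3K\Big(\lambda\|f''\|_2^2+\frac{K\sigma^2}{nh}+\frac{4Kq^2M^2}{n^2h}\Big).
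$$

Since $h\ge\lambda^{1/4}/2$, this proves (4). ∎

## Appendix B. Proof of Theorem 2

It suffices to prove each term of the two bounds separately. Fix a smooth nonzero function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\|\phi''\|_2\le1$. For a width $b\in[1/n,1]$ and a small constant $0<c\le\min\{M,L\}$, put

$$
\phi_j(x)=c\,b^{3/2}\phi(x/b-j),\qquad 0\le j<m:=\lfloor1/b\rfloor .
$$

These functions have disjoint supports. They belong to $\mathcal F$ because $\|\phi_j\|_\infty\le c$ and $\|\phi_j''\|_2\le c$.

Since $\Delta_{\min}\ge\Delta_{\max}/k\ge1/(2kn)$, each support contains at most $1+2knb\le3knb$ design points. Hence

$$
\|\phi_j\|_2^2\asymp c^2b^4,\quad \|\phi_j\|_\infty^2\asymp c^2b^3,\quad \sum_i\phi_j(x_i)\le3kc\,nb^{5/2},\quad \sum_i\phi_j(x_i)^2\le3kc^2nb^4. \tag{10}
$$

**The corruption terms.** Let $q\ge1$ and $b=(q/n)^{2/5}$. Take the noise uniform on $[-a,a]$ with $a=\min\{\sigma,M/2\}$, and take $c\le a/(6k)$. Write $\delta_i=\phi_0(x_i)$, so that $0\le\delta_i\le a$.

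Put each index $i$ in $\mathcal A$ with probability $\delta_i/(2a+\delta_i)$, independently of the other indices and of the noise. By (10), $\mathbb E|\mathcal A|\le3kcq/(2a)\le q/4$. Markov's inequality gives $\mathbb P(|\mathcal A|>q)\le1/4$.

For $i\in\mathcal A$, draw the values $z_i$ independently as follows:

- if $f=0$, take $z_i$ uniform on $[a,a+\delta_i]$;
- if $f=\phi_0$, take $z_i$ uniform on $[-a,-a+\delta_i]$.

These values lie in $[-M,M]$. In both cases the responses are independent, and $\widetilde y_i$ is uniform on $[-a,a+\delta_i]$. So any estimator $\hat f$ has the same law under the two hypotheses.

By the triangle inequality, for one $f\in\{0,\phi_0\}$ the event $\|\hat f-f\|_p\ge\|\phi_0\|_p/2$ has probability at least $1/2$. With probability at least $1/4$, this event occurs and $|\mathcal A|\le q$. Conditioning on $\mathcal A$, which is independent of the noise, gives

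$$
R_p(f,\hat f)\ge\mathbb E\big[\|\hat f-f\|_p^2\,\mathbf 1\{|\mathcal A|\le q\}\big]\ge\|\phi_0\|_p^2/16 .
$$

By (10), this is of order $(q/n)^{8/5}$ for $p=2$ and $(q/n)^{6/5}$ for $p=\infty$.

To make the variance exactly $\sigma^2$, mix into the noise law a centered Gaussian of suitable variance, with weight $1/(8n)$. This changes every probability above by at most $1/8$, so the bound holds with $32$ in place of $16$.

**The noise terms.** These follow from the classical argument [15, Chapter 2], which we include. Take $\mathcal A=\varnothing$ and $\mathcal N(0,\sigma^2)$ noise. We use Fano's inequality [16, Section 15.3] in the following form. Suppose that $N\ge2$ functions $f_\ell$ are pairwise at least $d$ apart in $L_p$, and that $\sum_i f_\ell(x_i)^2/(2\sigma^2)\le\kappa$ for each $\ell$. Then every estimator satisfies

$$
\max_\ell\mathbb E_{f_\ell}\|\hat f-f_\ell\|_p^2\ge\frac{d^2}4\Big(1-\frac{\kappa+\log2}{\log N}\Big). \tag{11}
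$$

For $p=\infty$, take $b=(\log n/n)^{1/4}$ and the $N=m$ functions $\phi_j$. Then $d^2\asymp c^2b^3$ and $\log N\asymp\log n=nb^4$.

For $p=2$, take $b=n^{-1/5}$. When $m\ge8$, the Varshamov–Gilbert bound [15, Lemma 2.9] gives $N\ge2^{m/8}$ vectors $\omega\in\{0,1\}^m$ with pairwise Hamming distance at least $m/8$. The corresponding functions $m^{-1/2}\sum_j\omega_j\phi_j$ lie in $\mathcal F$. They satisfy $d^2\gtrsim c^2b^4$ and $\log N\gtrsim n^{1/5}=nb^4$.

In both cases (10) allows $\kappa=3kc^2nb^4/(2\sigma^2)$. For small $c$ and large $n$, the parenthesis in (11) is therefore at least $1/2$. This gives the terms $(\log n/n)^{3/4}$ and $n^{-4/5}$. ∎

## Appendix C. Proof of Proposition 1

**Part 1.** Inequality (8) holds for every set $\mathcal A$ and every realization of the noise. By (7),

$$
\|Z\|_\lambda\le\Big\|\frac1n\sum_{i=1}^n\varepsilon_iW_i\Big\|_\lambda+\frac1n\sqrt{\frac Kh}\,\sum_{i\in\mathcal A}|\varepsilon_i| .
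$$

The first term does not involve $\mathcal A$, and its second moment is bounded as in (9). Hence

$$
\mathbb E\max_{|\mathcal A|\le q}\|Z\|_\lambda^2\le\frac{2K\sigma^2}{nh}+\frac{2Kq^2\tau_q^2}{n^2h}.
$$

Use this in place of (9).

**Part 2.** Take $n=q^2$, $x_i=(i-\tfrac12)/n$, $f=0$, $M=1$ and $\lambda=n^{-1/2}$. Let the noise be symmetric with $\mathbb P(|\varepsilon_i|>t)=t^{-3}$ for $t\ge1$, so that $\sigma^2=3$. The design and tuning assumptions of [1] hold, and both right sides of (5) are $O(n^{-3/4})$.

Split the indices into $q$ blocks of size $q$. In each block, the adversary replaces by $0$ the first response exceeding $q^{1/3}$, if there is one. A block contains such a response with probability $1-(1-\frac1{2q})^q>\frac13$. So the mean $\bar y$ of the observed responses satisfies

$$
\mathbb E\,\bar y\le-\frac{q\cdot q^{1/3}}{3n}=-\frac13n^{-1/3}.
$$

Taking $g=1$ in (6) gives $\frac1n\sum_i\hat f_{\rm SS}(x_i)=\bar y$. Comparing with $g=0$ in (2) gives $\lambda\|\hat f_{\rm SS}''\|_2^2\le\frac1n\sum_i\varepsilon_i^2$. By Taylor's formula on each interval $[(i-1)/n,\,i/n]$, the midpoint rule for $\int_\Omega g$ has error at most $n^{-2}\|g''\|_2$. Therefore

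$$
\mathbb E\Big|\int_\Omega\hat f_{\rm SS}-\bar y\Big|\le n^{-2}\sqrt{3/\lambda}=\sqrt3\,n^{-7/4}.
$$

For large $n$, Jensen's inequality now gives

$$
R_\infty^*(f,\hat f_{\rm SS})\ge R_2^*(f,\hat f_{\rm SS})\ge\Big(\mathbb E\int_\Omega\hat f_{\rm SS}\Big)^2\gtrsim n^{-2/3}.
$$

This is not $O(n^{-3/4})$, so both inequalities in (5) fail for these risks. ∎
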